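# The Complexity of Estimating Sample Entropy as the Template Length Grows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sample entropy is $-\log(B/A)$, where $A$ and $B$ count the pairs of templates of lengths $m$ and $d=m+1$ that match within a tolerance $r$. Monte Carlo sampling estimates it at a cost that need not depend on the number $N$ of templates. We determine the cost of guaranteed accuracy as $m$ grows. Consider series of variance at most one, a tolerance $r\le 1/2$, and a sufficiently small error $\epsilon$. For an explicit $\Lambda\approx\sqrt{2\pi e}/r$ and $N\ge Cd^2\Lambda^d$, the optimal worst-case running time is $(2\Lambda)^{d/2}\epsilon^{-2}$ up to factors polynomial in $d$, whenever this quantity is at most $N$. A sparse-grid Monte Carlo algorithm attains it, and the lower bound holds unconditionally for all randomized algorithms. The existing Monte Carlo algorithm needs $\Omega(\Lambda^d/\sqrt d)$ operations. The length threshold is also sharp up to polynomial factors: for $Cd^3\le N\le c\Lambda^d/\sqrt d$, every algorithm must read $\Omega(N/d)$ entries. Long templates make the problem easier again. For $m\le N^{1/20}$, we estimate the sample entropy of any series deterministically in $N^{2+o(1)}/(\epsilon m)$ operations. If also $m/\log N\to\infty$, a polynomial improvement at small constant error would refute the Orthogonal Vectors hypothesis.

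**Keywords:** sample entropy; fast algorithm; Monte Carlo method; sparse grid; lower bound

## 1. Introduction

Approximate entropy [1] and sample entropy (SampEn) [2] are finite-data substitutes for the Kolmogorov entropy, and are standard tools for physiological and mechanical signals. SampEn measures how often two segments that agree for $m$ steps, within a tolerance $r$, still agree at the next step. The series is usually scaled to unit variance, with $r$ between $0.1$ and $0.25$. The connection with Kolmogorov entropy involves letting $m$ grow, so the dependence of the computational cost on $m$ is a basic question.

Direct computation compares order $N^2$ pairs of templates. Box-assisted methods [3,4] and their refinements [5,6] remain quadratic in the worst case. For fixed $m$, kd-trees give $O(N^{2-1/(m+1)})$ operations [7], and multidimensional divide-and-conquer gives $O(N\log^m N)$ [8]. Liu, Jiang, and Xu [9] introduced MCSampEn, which counts matches in random subsets of the templates and need not read the whole series. They proved convergence with an error bound that involves the unknown counts $A$ and $B$, and observed that the method deteriorates on more random signals.

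The closest optimality results concern the collision probability $q$ of a discrete distribution. It can be estimated to relative error $\epsilon$ from $O(q^{-1/2}\epsilon^{-2})$ samples [10,11], and instance-optimal bounds are known [12]. These results rely on the transitivity of equality. Matching within a tolerance is not transitive, and this has an effect exponential in $m$, both on the sample size and on the work of finding the matches in a sample.

Our aim is to find the smallest cost that any algorithm can guarantee. For long normalized series and $r\le1/2$, we show that the optimal cost grows at the exponential rate $\sqrt{2\Lambda}$ per template entry, where $\Lambda\approx\sqrt{2\pi e}/r$. The rate of MCSampEn is at least $\Lambda$. At $r=0.15$, the value used in [9], these numbers are $7.42$ and $27.55$. We also locate the template length at which sampling ceases to give a polynomial saving, and we give a subquadratic algorithm for a range of long templates. The optimal estimator is an incomplete U-statistic [13,14] with the signed weights of Smolyak's formula [15], which also underlies multi-index Monte Carlo [16]. The main point is that these weights can be paired with a hashing scheme that costs no more than drawing the samples, up to factors polynomial in $m$, at the worst-case match probability.

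Section 2 describes the algorithm, and Section 3 states its error bounds. Section 4 contains the main theorem and the results on long templates. Section 5 concludes. The longer proofs are collected in Appendix A.

## 2. Sample Entropy via Sparse-Grid Monte Carlo Sampling

This section fixes the notation and presents the estimator.

Let $\mathbf u=(u_1,\dots,u_{N+m})$ be a real series, with $m\ge1$, and put $d:=m+1$. For $\ell\in\{m,d\}$, the *templates* of length $\ell$ are the $N$ vectors $(u_i,\dots,u_{i+\ell-1})$, $1\le i\le N$. Two vectors *match* if their distance in the maximum norm is at most $r$. Let $A$ and $B$ be the numbers of index pairs $i<j$ whose templates match, for $\ell=m$ and $\ell=d$ respectively. Thus $A\ge B$. As in [9],
$$
\operatorname{SampEn}(\mathbf u,m,r):=\begin{cases}\log(A/B),&B>0,\\ \log\big(N(N-1)/2\big),&B=0.\end{cases}
$$

Reading an entry, drawing a random index, and performing an arithmetic operation, a comparison or a rounding each count as one operation. Dictionaries use universal hashing, at expected cost $O(\ell)$ for a key of $\ell$ integers. Unless stated otherwise, $c$, $C$ and implied constants are positive and absolute.

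Fix $\ell$, and let $\mu$ be the law of a template with a uniformly random index. Two independent draws from $\mu$ match with probability $q=q_\ell$, where
$$
q_m=\frac{2A+N}{N^2},\qquad q_d=\frac{2B+N}{N^2}.\tag{1}
$$
Given a positive integer $N_0$, draw $X_i,Y_j$ independently from $\mu$ for $1\le i,j\le2^\ell N_0$. Let $U(a,b)$ be the fraction of matching pairs $(X_i,Y_j)$ among those with $i\le2^aN_0$ and $j\le2^bN_0$. We estimate $q$ by
$$
Z:=\sum_{a=0}^{\ell}U(a,\ell-a)-\sum_{a=0}^{\ell-1}U(a,\ell-1-a).\tag{2}
$$
In each term, a larger sample is paired with a smaller one. Algorithm 1 exploits this by giving more keys to the points of the smaller sample. Write $\lambda(x):=\lfloor x/(2r)\rfloor$.

**Algorithm 1** Computing $U(a,b)$

**Require:** The samples $X_i,Y_j$, and integers $a,b\ge0$ with $a+b\le\ell$.

1. Give each $X_i$, $i\le 2^aN_0$, all $2^{\ell-a}$ keys obtained as follows. Replace each of its first $\ell-a$ coordinates $x$ by $\lambda(x-r)$ or $\lambda(x+r)$, and each other coordinate by $\lambda(x)$.
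2. Give each $Y_j$, $j\le2^bN_0$, all $2^a$ keys obtained as follows. Replace each of its first $\ell-a$ coordinates $y$ by $\lambda(y)$, and each other coordinate by $\lambda(y-r)$ or $\lambda(y+r)$.
3. Using a dictionary, compare every pair $(X_i,Y_j)$ that shares a key.
4. **Return** the number of matches divided by $2^{a+b}N_0^2$.

Since $q$ is unknown, Algorithm 2 tries a decreasing sequence of guesses $g$.

**Algorithm 2** Sparse-grid estimation of sample entropy

**Require:** The series $\mathbf u$, the parameters $m,r$, and $0<\epsilon\le1$.

1. Set $N_1=\lceil2^{18}\epsilon^{-2}\rceil$.
2. For each $\ell\in\{m,d\}$, run through $g=1,\frac12,\frac14,\dots$:
   - Set $N_0=\big\lceil\sqrt{\ell/(2^\ell g)}\,\big\rceil$.
   - Compute the average $\bar Z_g$ of $N_1$ independent copies of (2), using Algorithm 1.
   - If $\bar Z_g\ge2g$, set $\hat q_\ell=\bar Z_g$ and leave the loop over $g$.
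3. **Return** $\log\dfrac{\hat q_m-1/N}{\hat q_d-1/N}$, or $0$ if this is undefined.

We first bound the cost of the subroutine.

**Theorem 1.** *Algorithm 1 returns $U(a,b)$ exactly. Its expected number of operations is*
$$
O\big(\ell\,2^\ell N_0+\ell\,2^\ell N_0^2\min\{1,4^\ell q\}\big).
$$

**Proof.** We have $\lambda(x+r)=\lambda(x-r)+1$, and $\lambda(y)$ is one of these two integers whenever $|x-y|\le r$. Hence a matching pair shares a key. No pair shares two keys, because in each coordinate one of the two points has only one choice. Each sample produces at most $2^\ell N_0$ keys.

Put $\alpha=\lfloor x/r\rfloor$ and $\beta=\lfloor y/r\rfloor$. The condition $\lambda(y)\in\{\lambda(x\pm r)\}$ is equivalent to $\lfloor\beta/2\rfloor\in\{\lfloor(\alpha\pm1)/2\rfloor\}$. It allows four values of $\beta$ for each $\alpha$, and four values of $\alpha$ for each $\beta$. Sharing a key is therefore a relation between grid cells of side $r$, with $4^\ell$ partners for each cell on either side. By $2\mu(E)\mu(F)\le\mu(E)^2+\mu(F)^2$, it has probability at most $4^\ell\sum_E\mu(E)^2$. This is at most $4^\ell q$, since two points of one cell match. There are at most $2^\ell N_0^2$ pairs, and each key or comparison costs $O(\ell)$. □

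## 3. Error Analysis

We now state the accuracy of the estimator. The proofs are in Appendix A.

**Theorem 2.** *For every series, every $r>0$ and every $N_0\ge1$,*
$$
\mathrm E[Z]=q,\qquad \operatorname{Var}[Z]\le\frac{2q^{3/2}}{2^{\ell/2}N_0}+\frac{4(\ell+1)q}{2^\ell N_0^2}.\tag{3}
$$

Theorems 1 and 2 give a guarantee that adapts to the series and needs no normalization.

**Theorem 3.** *Let $r>0$, $0<\epsilon\le1$, and $B\ge N/2$. With probability at least $2/3$, Algorithm 2 returns a value within $\epsilon$ of $\operatorname{SampEn}(\mathbf u,m,r)$ after*
$$
O\Big(d^3\epsilon^{-2}\Big(\frac{2^{d/2}N}{\sqrt B}+4^d\Big)\Big)\tag{4}
$$
*operations.*

## 4. Optimality

We next ask what an arbitrary algorithm can achieve. Call a series *normalized* if the empirical variance of its $N+m$ entries is at most one. An *$\epsilon$-estimator* is a randomized algorithm that, on every normalized series, returns SampEn within $\epsilon$ with probability at least $2/3$. It knows $N,m,r,\epsilon$ and may read entries adaptively. Let $Q$ be the least worst-case number of entries read by an $\epsilon$-estimator, and let $T$ be the least worst-case number of operations. Clearly $Q\le\min\{T,N+m\}$.

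### 4.1. The Optimal Cost and the Length Threshold

Define
$$
\theta(t):=\sum_{k\in\mathbb Z}e^{-tr^2k^2},\qquad \Lambda:=\min_{t>0}e^t\theta(t).
$$
For $r\le1/2$, Lemma A1 shows that $\Lambda$ equals $\sqrt{2\pi e}/r$ up to a relative error below $10^{-33}$. The following theorem is our main result.

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $m\ge1$, $0<r\le1/2$ and $0<\epsilon\le\epsilon_0$. Put*
$$
W:=(2\Lambda)^{d/2}\epsilon^{-2}.
$$

*(i) If $N\ge Cd^2\Lambda^d$, then*
$$
c\,d^{-5/4}\min\{N,W\}\le Q\le T\le C\,d^4\,W.\tag{5}
$$
*Algorithm 2, stopped after $Cd^4W$ operations, attains the upper bound.*

*(ii) If $Cd^3\le N\le c\Lambda^d/\sqrt d$, then $Q\ge cN/d$.*

*(iii) If $N\ge Cd^2\Lambda^d$, there is a normalized series on which MCSampEn, for any choice of its two sampling parameters, needs at least $c\Lambda^d/\sqrt d$ comparisons to return a finite value with probability $2/3$.*

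*All three lower bounds hold already for series of mean zero and variance exactly one.*

Thus, above the length threshold, (5) determines $Q$ up to factors polynomial in $d$, and it determines $T$ whenever $W\le N$. The factor $\Lambda^{d/2}$ is the birthday bound for the smallest match probability that the variance allows. The factor $2^{d/2}$ arises because one template can match $2^d$ templates that do not match each other.

Taking $m$ logarithmic in $N$ in parts (i) and (ii) reveals a discontinuity.

**Corollary 1.** *Fix $0<r\le1/2$, $0<\epsilon\le\epsilon_0$ and $\gamma>0$, and let $m=\lfloor\gamma\log_\Lambda N\rfloor$ with $N\to\infty$. If $\gamma<1$, then both $Q$ and $T$ equal $N^{\gamma(1+\log_\Lambda2)/2+o(1)}$. If $\gamma>1$, then $Q=N^{1-o(1)}$.*

For $r=0.15$, the exponent of $Q$ rises linearly to about $0.60$ and then jumps to $1$.

### 4.2. Long Templates

A match between long templates is a long run of matching entries. Such runs can be detected from a sparse set of index pairs, which gives a saving that increases with $m$.

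**Theorem 5.** *Let $m\le N^{1/20}$, $r>0$ and $0<\epsilon\le1$. A deterministic algorithm computes the sample entropy of any series within $\epsilon$ in $N^{2+o(1)}/(\epsilon m)$ operations.*

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, with one vector from each list. The Orthogonal Vectors hypothesis states that there is no $\eta>0$ such that, for every constant $a$, the problem with $D\le a\log N$ can be solved in randomized time $O(N^{2-\eta})$. In this hypothesis and in the next theorem, time is measured on a random-access machine with $O(\log N)$-bit words.

**Theorem 6.** *Fix a rational $r\in(0,1/2]$ and $0<\eta<1/2$. Let $m=m(N)\le N^{1/20}$ be computable in time $O(N)$, with $m/\log N\to\infty$. If a $\frac1{20}$-estimator runs in time $O(N^{2-\eta}/m)$, then Orthogonal Vectors in any dimension $O(\log N)$ can be solved in randomized time $N^{2-\eta+o(1)}$.*

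Theorem 6 is an unconditional reduction. Reading it as a lower bound requires the Orthogonal Vectors hypothesis. We do not use the Strong Exponential Time Hypothesis, whose refutation is reported in [17].

## 5. Conclusions

For normalized series above the length threshold, with $r\le1/2$ and small $\epsilon$, we have determined the exact exponential rate at which the cost of estimating sample entropy grows with the template length. Sparse-grid sampling attains this rate, and MCSampEn does not. Just beyond $m=\log_\Lambda N$, every algorithm must read $N^{1-o(1)}$ entries. For superlogarithmic $m\le N^{1/20}$ and small constant error, we obtain the cost $N^{2+o(1)}/m$, which is optimal under the Orthogonal Vectors hypothesis.

We have not determined the polynomial factor in (5), the optimal time for $r>1/2$ or $m>N^{1/20}$, or the time exponent for fixed $\gamma\ge1$. The results are theoretical: the constants in Algorithm 2 have not been tuned, and we report no experiments.

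## Appendix A

This appendix proves Theorems 2–6 in order. We begin with the variance of $Z$.

**Proof of Theorem 2.** Let $p(x)$ be the probability that a draw from $\mu$ matches $x$. The cube of radius $r$ about $x$ splits into $2^\ell$ disjoint cubes $E$ of side $r$, and any two points of one $E$ match. By the Cauchy–Schwarz inequality,
$$
p(x)^2\le2^\ell\sum_E\mu(E)^2\le2^\ell q.
$$
Since $\mathrm E[p(X_1)]=q$, the function $f:=p-q$ satisfies $\mathrm E[f(X_1)^2]\le2^{\ell/2}q^{3/2}$.

Write the indicator of a match in Hoeffding's form [13],
$$
q+f(x)+f(y)+R(x,y).
$$
Here $R$ has mean zero in each variable separately. Hence all the variables $f(X_i)$, $f(Y_j)$, $R(X_i,Y_j)$ are centered and pairwise uncorrelated, and $\mathrm E[R(X_1,Y_1)^2]\le q$. In (2), the constant terms and the terms involving $f$ telescope. This leaves
$$
Z=q+\frac1{2^\ell N_0}\sum_{i=1}^{2^\ell N_0}\big(f(X_i)+f(Y_i)\big)+\sum_{i,j}w_{ij}R(X_i,Y_j)\tag{A1}
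$$
with deterministic weights $w_{ij}$.

Let $a(i)$ be the least $a\ge0$ with $i\le2^aN_0$, and put $k=\ell-a(i)-a(j)$. If $k<0$, then $w_{ij}=0$. Otherwise $(i,j)$ occurs in $k+1$ terms of the first sum in (2) and in $k$ terms of the second, so $w_{ij}=(1-k)/(2^\ell N_0^2)$. At most $(\ell+1)2^{\ell-k}N_0^2$ pairs have a given $k$. Therefore
$$
\sum_{i,j}w_{ij}^2\le\frac{\ell+1}{2^\ell N_0^2}\sum_{k\ge0}(k-1)^22^{-k}=\frac{4(\ell+1)}{2^\ell N_0^2}.
$$
Taking the mean and variance of (A1) gives (3). □

**Proof of Theorem 3.** Fix $\ell$. For the analysis, suppose that all rounds with $g>q/8$ are executed. Over these rounds, $\sum 1/g\le16/q$. In each of them, (3) and $2^\ell N_0^2\ge\ell/g$ give
$$
\operatorname{Var}[Z]\le2q^{3/2}g^{1/2}+8qg\le14qg.
$$
By Chebyshev's inequality, the event that $|\bar Z_g-q|\le\epsilon g/8$ in all these rounds fails with probability at most
$$
\sum_g\frac{14\cdot64\,q}{N_1\epsilon^2g}<\frac1{18}.
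$$

Assume that this event holds. The last of these rounds has $g\le q/4$, and hence $\bar Z_g\ge2g$, so the loop ends by then. When it ends, $q\ge2g-\epsilon g/8\ge g$. Thus $|\hat q_\ell-q|\le\epsilon q/8$.

By (1) and $A\ge B\ge N/2$, we have $q\ge2/N$. So $\hat q_\ell-1/N$ approximates $q-1/N$ with relative error at most $\epsilon/4$. If this holds for both lengths, the error of the output is at most $\log\frac{1+\epsilon/4}{1-\epsilon/4}\le\epsilon$.

It remains to count operations. At most $\ell+1$ rounds have $N_0=1$. By Theorem 1, one copy of $Z$ costs $O(\ell^22^\ell)$ in expectation in such a round. In the other rounds $N_0\le2\sqrt{\ell/(2^\ell g)}$, and the expected cost of one copy is
$$
O\big(\ell^{5/2}\sqrt{2^\ell/g}+\ell^34^\ell q/g\big).
$$
Sum over $g>q/8$, multiply by $N_1$, and use $q\ge2B/N^2$. The expected cost of these rounds, for both lengths together, is bounded by (4). By Markov's inequality, the cost exceeds nine times its mean with probability at most $1/9$. The total failure probability is below $1/3$. □

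For Theorem 4 we need two lemmas that identify the role of $\Lambda$. From here through the proof of that theorem, $0<r\le1/2$, and $\|\cdot\|$ is the Euclidean norm. Poisson summation gives
$$
\sum_{k\in\mathbb Z}e^{-t(y+kr)^2}=\frac{\sqrt{\pi/t}}{r}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(tr^2)}\cos\frac{2\pi ky}{r}\le\theta(t),\tag{A2}
$$
with equality at $y=0$. Define
$$
\mathcal M:=\{x\in(r\mathbb Z)^d:\|x\|^2\le d-1\},\qquad M:=\#\mathcal M.
$$

**Lemma A1.** *The minimum defining $\Lambda$ is attained at some $t\in[1/4,1/2]$. Moreover,*
$$
8<\frac{\sqrt{2\pi e}}r\le\Lambda\le(1+10^{-33})\frac{\sqrt{2\pi e}}r,\qquad \frac{c\Lambda^d}{\sqrt d}\le M\le\Lambda^d.
$$

**Proof.** By (A2), $e^t\theta(t)=\sqrt\pi\,r^{-1}e^tt^{-1/2}\vartheta(t)$, where $\vartheta(t)=\sum_ke^{-\pi^2k^2/(tr^2)}$. The function $\vartheta$ is increasing and at least one, and $\vartheta(1/2)<1+10^{-33}$. The function $e^tt^{-1/2}$ has its minimum $\sqrt{2e}<2.34$ at $1/2$, increases afterwards, and exceeds $2.5$ on $(0,1/4]$. This proves the claims about $t$ and $\Lambda$.

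Fix a minimizer $t$, and let $\xi$ take the value $rk$ with probability $e^{-tr^2k^2}/\theta(t)$. The vanishing of the derivative at $t$ says that $\mathrm E[\xi^2]=1$. Since $\theta(t)$ is comparable to $1/r$, we have $P(|\xi|\le1/2)\ge c$ and $\mathrm E[\xi^6]\le C$. In particular, $\sigma^2:=\operatorname{Var}[\xi^2]$ lies between two positive absolute constants. If $S$ is a sum of $d$ independent copies of $\xi^2$, then
$$
M=\theta(t)^d\,\mathrm E\big[e^{tS}\mathbf 1_{\{S\le d-1\}}\big]\le\Lambda^d.\tag{A3}
$$

By the Berry–Esseen theorem, the distribution function of $(S-d)/(\sigma\sqrt d)$ is within $C/\sqrt d$ of the standard normal one. Hence, for a large absolute constant $D$,
$$
P(d-D<S\le d-1)\ge1/\sqrt d\qquad\text{whenever }\sigma\sqrt d\ge D.
$$
In that case (A3) gives $M\ge e^{-D/2}\Lambda^d/\sqrt d$. Otherwise $d$ is bounded by an absolute constant. As $\mathcal M$ contains all lattice points of $[-1/2,1/2]^d$, we then have $M\ge(2r)^{-d}\ge c\Lambda^d$. □

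The next lemma bounds the match probability from below. Counting grid cells would lose a factor exponential in $d$, so we use a specially chosen product measure.

**Lemma A2.** *If $\mathbf u$ is normalized and $N\ge d^2$, then $q_d\ge e^{-1}(d+2)^{-2}\Lambda^{-d}$.*

**Proof.** With $t$ as in Lemma A1, define
$$
\phi(x)=e^{-tx^2},\qquad G(x)=\sum_{k\ge0}\phi(x-kr),\qquad F(x)=\sup_{y\le x}G(y).
$$
The function $F$ is continuous and nondecreasing, and $0\le F\le\theta(t)$ by (A2). We claim that
$$
F(x)-F(x-r)\ge\phi(x).\tag{A4}
$$
Let $y\le x-r$. If $\phi(y+r)\ge\phi(x)$, then $\phi(x)+G(y)\le G(y+r)\le F(x)$. Otherwise $y+r<-|x|$. Since $G$ increases on $(-\infty,0]$, we then have
$$
\phi(x)+G(y)\le\phi(x)+G(-|x|-r)=G(-|x|)\le F(x).
$$
Taking the supremum over $y$ proves (A4).

Let $\nu$ be the $d$-fold product of the measure $dF$, and put $\Gamma_x=\prod_k(x_k-r,x_k]$. Then $\nu(\mathbb R^d)\le\theta(t)^d$ and $\nu(\Gamma_x)\ge e^{-t\|x\|^2}$. If $\Gamma_x$ meets $\Gamma_y$, then $x$ and $y$ match.

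Translate $\mathbf u$ to have mean zero. A random template $X$ of length $d$ satisfies $\mathrm E\|X\|^2\le d(N+m)/N\le d+1$. So the event $\mathcal E=\{\|X\|^2\le d+2\}$ has probability at least $1/(d+2)$. Put
$$
\psi(z):=\mathrm E\big[\mathbf 1_{\mathcal E}\,\mathbf 1_{\Gamma_X}(z)/\nu(\Gamma_X)\big].
$$
Then $\int\psi\,d\nu=P(\mathcal E)$. Expanding $\psi^2$ with two independent templates gives $\int\psi^2d\nu\le e^{t(d+2)}q_d$. By the Cauchy–Schwarz inequality,
$$
(d+2)^{-2}\le\theta(t)^de^{t(d+2)}q_d\le e\Lambda^dq_d.\qquad\square
$$

We now construct the series used in the lower bounds. The plan is to hide a few templates that have many matches, as is done with vertices of high degree in lower bounds for counting edges [18]. Here the templates overlap, the variance is prescribed, and $B$ must change while $A$ stays fixed.

*The background.* We use a universal cycle, in the manner of [19]. Regard each $x\in\mathcal M$ as a directed edge from its first $d-1$ coordinates to its last $d-1$ coordinates. Each vertex has equal in-degree and out-degree, and reaches the zero vertex by appending zeros. An Eulerian circuit therefore gives a sequence of period $M$ in which each element of $\mathcal M$ occurs as a window once per period. Multiply this sequence by $1+1/(8d)$. Two windows of length $d$ now match only if they are equal, and each has squared norm at most $d-1/2$.

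*The leaves.* Let $K,L$ be positive integers with
$$
1000\,(d^3K+d^2L)\le N.\tag{A5}
$$
Put $h=2\sqrt d$ and $z=-h$. Begin the series with $N-L-1$ background entries. Follow them with $L+m$ *leaf* entries, taken from a periodic de Bruijn sequence of order $d$ on the alphabet $\{h-r,h+r\}$. Such a sequence has period $2^d$, and each word of length $d$ occurs once per period. One final entry $w$ will be chosen below.

*The hidden blocks.* Mark off in the background $K$ disjoint groups of $H$ disjoint slots, each slot of length $2d+3$, where
$$
H:=\Big\lfloor\frac{N-L-1}{(2d+3)K}\Big\rfloor\ge\frac N{16dK}.\tag{A6}
$$
In each group, choose one slot and one bit $\beta$. Overwrite the slot by $(w_+,G_\beta,w_-)$, where
$$
G_0=z\,h^m\,z\,h^m\,z,\qquad G_1=z\,h^{m+1}\,z\,h^{m-1}\,z,
$$
and exponents in words denote repetition. If the overwritten entries have sum $s_1$ and sum of squares $s_2$, take
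$$
w_\pm=\frac{s_1}2\pm\sqrt{100d^2+\frac{s_2}2-\frac{s_1^2}4}.
$$
A slot has length at most $4d$, so $s_2\le4d$ and $|s_1|\le4d$. Hence $7d\le\pm w_\pm\le13d$. Also $w_++w_-=s_1$ and $w_+^2+w_-^2=s_2+200d^2$. Consequently, the sum and the sum of squares of the series do not depend on the chosen slots or bits.

*Normalization.* Without $w$, the sum of squares is at most
$$
\Big(\frac Nd+1\Big)\Big(d-\frac12\Big)+210d^2K+6d(L+m)\le N-\frac N{4d},
$$
by (A5). By continuity, some $w>0$ makes the variance exactly one. It satisfies $w^2\ge N/(4d)$, so $w>15d$. Neither $w$ nor the mean depends on the slots or bits. The mean can therefore be subtracted without affecting any argument below.

**Lemma A3.** *Fix the slots. Then $A$ does not depend on the bits, and $B=B(s)$ depends only on the number $s$ of bits equal to one. Furthermore,*
$$
B(s+1)-B(s)\ge L-10dK,\qquad B(s)\le\frac{N^2}M+\frac{L^2}{2^d}+KL+25d^2K^2.\tag{A7}
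$$
*If $K=L=1$, then $B(0)=B_*+2$ and $B(1)=B_*+1$, where $0\le B_*\le N^2/M$, and $B_*=0$ when $N\le M$.*

**Proof.** The words $G_0$ and $G_1$ differ only in positions $m+2$ and $m+3$. Every window of length at most $d$ that meets these positions lies inside the word. The two words have the same multiset of windows of length $m$. At length $d$, passing from $G_0$ to $G_1$ replaces one copy each of $zh^m$ and $h^mz$ by $h^{m+1}$ and $zh^{m-1}z$. This proves the first statement.

Call a template of length $d$ *mixed* unless it consists entirely of background entries or entirely of leaf entries. There are at most $(3d+2)K+d\le5dK$ mixed templates. The entries are of the following kinds: background, leaf, $h$, $z$, $w_+$, $w_-$ and $w$. Entries of different kinds are more than $r$ apart, except that $h$ matches every leaf entry. Hence a mixed template matches only mixed templates, with one exception: $h^{m+1}$ matches all $L$ leaf templates.

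Changing a bit from zero to one thus creates at least $L$ matches and destroys at most $10dK$. Each background template matches at most $N/M$ other background templates, and each leaf template matches at most $L/2^d$ other leaf templates. This proves (A7).

Now let $K=L=1$, and let $B_*$ count the matches between background templates. If $N\le M$, these templates are distinct and $B_*=0$. A template containing $w_+$, $w_-$ or $w$ matches no other. Neither does a template that passes from background entries to leaf entries, since no other template makes that passage at the same position. The word $G_0$ has exactly two pairs of equal windows. The windows of $G_1$ are distinct, and one of them matches the single leaf template. □

Say that a hidden block is *found* when the algorithm reads one of its entries.

**Lemma A4.** *Choose the slots independently and uniformly, and independently of the bits. An algorithm that reads at most $Q$ entries finds at most $4Q/H$ blocks in expectation.*

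**Proof.** Entries outside the hidden blocks do not depend on the choices. So, conditionally on the answers so far, a block that has not been found is uniform among the unvisited slots of its group. While at most $H/2$ slots of that group have been visited, a read finds it with probability at most $2/H$. Such reads find at most $2Q/H$ blocks in expectation. At most $2Q/H$ groups have more than $H/2$ slots visited. □

These lemmas yield the main theorem.

**Proof of Theorem 4.** *Upper bound in (i).* For large $C$, Lemma A2 gives $q_d\ge2/N$. By (1), $B\ge N/2$ and $N/\sqrt B\le2q_d^{-1/2}=O(d\Lambda^{d/2})$. Since $\Lambda>8$, we also have $4^d\le(2\Lambda)^{d/2}$. Now apply Theorem 3.

*Lower bound in (i).* Take
$$
K=\big\lceil\kappa N/\sqrt{2^dM}\,\big\rceil,\qquad L=10\cdot2^dK.
$$
We choose the absolute constant $\kappa$ small, and then $C$ large. Since $\sqrt{2^dM}\le\Lambda^d$, a large $C$ ensures that $1600\le K\le2\kappa N/\sqrt{2^dM}$. By Lemma A1, the left side of (A5) is then
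$$
O\big(\kappa Nd^2\sqrt{2^d/M}\big)=O\big(\kappa Nd^{9/4}2^{-d}\big)=O(\kappa N).
$$
Thus (A5) holds for small $\kappa$.

By (A7), $B(s+1)-B(s)\ge5\cdot2^dK$ and $B(s)\le C_12^dK^2$ for an absolute constant $C_1$. Also $B(s)>0$, because $L>2^d$. As $A$ is fixed, increasing $s$ by one decreases the sample entropy by
$$
\log\frac{B(s+1)}{B(s)}\ge\frac{B(s+1)-B(s)}{B(s+1)}\ge\frac5{C_1K}.\tag{A8}
$$

Set $\delta=\max\{10/\sqrt K,\,C_1\epsilon\}$. For small $\epsilon_0$ we have $\delta\le1/4$. Choose the slots as in Lemma A4. Consider two hypotheses, under which the bits are independent with mean $1/2+\delta$ or with mean $1/2-\delta$. By Chebyshev's inequality, $s$ is within $\delta K/2$ of its mean with probability at least $0.99$. The two resulting ranges of $s$ are at distance at least $\delta K$. By (A8), for fixed slots, the corresponding ranges of the sample entropy are at distance at least $5\epsilon$. The slots and the output of an $\epsilon$-estimator therefore identify either hypothesis with probability at least $0.66$.

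Consider the record made of the slots, the random choices of the algorithm, and the bits of the blocks found. It determines the output. Its laws under the two hypotheses thus have total variation distance at least $0.32$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/5$. Each newly found bit contributes
$$
2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2
$$
to the divergence. The chain rule and Lemma A4 give $1/5\le64\delta^2Q/H$. By (A6),
$$
Q\ge\frac{cN}{dK}\min\{K,\epsilon^{-2}\}\ge\frac{c'}d\min\big\{N,\sqrt{2^dM}\,\epsilon^{-2}\big\}.
$$
The lower bound on $M$ in Lemma A1 gives (5).

*Part (ii).* Take $K=L=1$. The assumptions ensure (A5) and $N\le M$. By Lemma A3, the two values of the bit give sample entropies that differ by $\log2$, which exceeds $2\epsilon_0$ for small $\epsilon_0$. The algorithm behaves identically on the two series until it finds the block. It must therefore find it with probability at least $1/3$. Lemma A4 and (A6) give $Q\ge H/12\ge N/(192d)$.

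*Part (iii).* Take $K=L=1$, with any slot and bit. Since $N\ge M$, Lemma A3 shows that a uniformly random pair of distinct indices matches at length $d$ with probability $O(1/M)$. MCSampEn compares all pairs within uniformly random subsets of indices. If it compares $J$ pairs in total, it sees $O(J/M)$ such matches in expectation. Its output is finite only if it sees at least one. Hence $J\ge cM$, and Lemma A1 completes the proof. □

We turn to long templates. The algorithm combines difference covers [20] with Matoušek's grouping method for dominance products [21]. Rectangular matrix multiplication has been applied to other string problems in [22,23]. We use the following form of it.

**Theorem A1** (Le Gall and Urrutia [24], Theorem 1.1)**.** *For every $\eta>0$, an $n\times\lceil n^{0.31389}\rceil$ matrix can be multiplied by an $\lceil n^{0.31389}\rceil\times n$ matrix in $O_\eta(n^{2+\eta})$ arithmetic operations.*

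For a positive integer $k$, call $(i,j)$ an *anchor* if $(i\bmod k^2)<k$ and $k$ divides $j$. Among any $k^2$ consecutive pairs $(i+s,j+s)$, exactly one is an anchor. Indeed, the first condition selects $k$ cyclically consecutive values of $s$ modulo $k^2$, and exactly one of them satisfies the second.

**Proof of Theorem 5.** Fix $\ell\in\{m,d\}$ and put $k=\lfloor\sqrt\ell\rfloor$, so that $\ell/4\le k^2\le\ell$. For integers $i,j$, let $e(i,j)=0$ if both lie in $[1,N+\ell-1]$ and $|u_i-u_j|\le r$. Otherwise let $e(i,j)=1$.

Assign each ordered matching pair of templates with distinct indices to the first anchor that it covers. Let $n(i,j)$ be the number assigned to the anchor $(i,j)$, where $i\ne j$. These numbers sum to $2A$ or $2B$, according to $\ell$.

For a fixed anchor, write $e_t=e(i+t,j+t)$ for $-k^2<t<\ell$, and set $e_{-k^2}=e_\ell=1$. Let $\sigma\ge1$ and $\tau\ge0$ be least with $e_{-\sigma}=e_\tau=1$. For $0\le s<k^2$, the templates starting at $i-s$ and $j-s$ exist and match exactly when $\ell-\tau\le s<\sigma$. Thus $n(i,j)=\max\{\sigma+\tau-\ell,0\}$. For each integer $v\ge1$, it follows that
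$$
n(i,j)\ge v\iff\sum_{\substack{1\le s\le k^2,\ 0\le t\le\ell\\ s+t<\ell+v}}e_{-s}e_t=0.\tag{A9}
$$

We evaluate (A9) at all anchors together. Sort the indices in $[1,N+\ell-1]$ by the values $u_i$, and split them into at most $\ell^2$ consecutive groups of size $O(N/\ell^2)$. All other integers form one more group. Choose a representative of each group, and let $\tilde e(i,j)$ be the value of $e$ with $i$ replaced by its representative.

Then $\tilde e(i,j)$ is the inner product of two vectors of length at most $\ell^2+1$: the indicator of the group of $i$, and a vector that depends only on $j$. A product of two such terms is an inner product of tensor products. So, with $\tilde e$ in place of $e$, the sums (A9) are the entries of one matrix product. Its outer dimensions are $\Theta(N/k)=\Omega(N^{0.975})$, and its inner dimension is $O(\ell^6)=O(N^{0.3})$. Since $0.975\cdot0.31389>0.3$, Theorem A1 computes it in $N^{2+o(1)}/\ell$ operations.

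Next we correct the errors. For each $j$, the indices $i$ with $e(i,j)=0$ form an interval in the sorted order. Hence $\tilde e(i,j)\ne e(i,j)$ only for $i$ in at most two groups, which binary search locates. This gives $O(N^2/\ell^2)$ exceptional pairs. Each affects $O(1)$ anchors, because anchors on a diagonal are $k^2\ge\ell/4$ apart. At these anchors we compute $n(i,j)$ directly, at total cost $O(N^2/\ell)$.

Finally, test (A9) for the $O(\epsilon^{-1}\log(2\ell))$ thresholds $v=\lceil(1+\epsilon)^a\rceil\le k^2$, $a=0,1,\dots$. The largest threshold passed, or zero if there is none, lies between $n(i,j)/(1+\epsilon)$ and $n(i,j)$. Summing gives $\hat A\in[A/(1+\epsilon),A]$ and $\hat B\in[B/(1+\epsilon),B]$. This decides whether $B=0$. If $B>0$, then $\log(\hat A/\hat B)$ has error at most $\log(1+\epsilon)\le\epsilon$. □

The last proof builds on the known reductions to common substrings with wildcards [25] and to closest pairs in the maximum norm [26]. Placing the vectors at anchors is what gives the sharp dependence on $m$.

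**Proof of Theorem 6.** Take two lists of $N$ vectors of dimension $D=O(\log N)$, with $N$ large. We may assume that no vector is zero. Put
$$
p=\lceil\log_2N\rceil,\qquad b=1+2p+D,\qquad k=\big\lfloor\sqrt{m/b-1}\big\rfloor.
$$
Then $k\ge3$, and therefore
$$
(k^2+1)b\le m,\qquad m+1\le\big((k+1)^2+1\big)b\le(2k^2-1)b.\tag{A10}
$$

Let $\operatorname{tag}(i)\in\{-r,r\}^p$ encode $i$ in binary. Form two strings $V$ and $V'$ from blocks of length $b$. Block $i$ of $V$ and block $j$ of $V'$ are
$$
\big(3r,\ \operatorname{tag}(i),\ 0^p,\ r\mathbf x_i\big)\qquad\text{and}\qquad\big(3r,\ 0^p,\ \operatorname{tag}(j),\ -r\mathbf y_j\big),
$$
where $\mathbf x_i,\mathbf y_j\in\{0,1\}^D$. These two blocks match exactly when $\mathbf x_i\cdot\mathbf y_j=0$. Truncate the strings to lengths that sum to $N-5$ and differ by at most one.

Call block $i$ of $V$ *active* if $(i\bmod k^2)<k$, and block $j$ of $V'$ *active* if $k$ divides $j$. Inactive blocks carry the zero vector. Active blocks with at least $k^2$ complete blocks on each side may carry input vectors, from the first list in $V$ and from the second in $V'$. All remaining active blocks carry the all-ones vector. Each string has room for $\Omega(N/\sqrt{bm})$ input vectors. Define
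$$
\mathbf u=\big(V,\ 5r,\ V',\ 7r,\ \underbrace{-3r,\dots,-3r}_{m+2},\ 9r\big).
$$
This series has length $N+m$ and mean square at most $r^2(1+o(1))$, so it is normalized.

A template containing $5r$, $7r$ or $9r$ matches no other. The constant segment contributes $3$ to $A$ and $1$ to $B$. Consider any other matching pair of length $m$. The markers $3r$ must be aligned, and by (A10) the pair covers $k^2$ complete pairs of blocks. The tags force one template to lie in $V$ and the other in $V'$. One of these pairs of blocks is an anchor. Its two vectors are nonzero and orthogonal, so both are input vectors.

Conversely, suppose that the vectors at an anchor are orthogonal. The $k^2-1$ pairs of blocks on each side are not anchors, so they also match. By (A10), the anchor lies in a maximal run of $R\ge m+1$ matching entries. This run contributes $R-m$ to $B$ and $R-m+1\le2(R-m)$ to $A$.

Thus $A/B=3$ if the encoded vectors contain no orthogonal pair. Otherwise
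$$
\frac AB\le\frac{3+2B'}{1+B'}\le\frac52
$$
for some $B'\ge1$. Since $\log(6/5)>1/10$, a $\frac1{20}$-estimator distinguishes the two cases.

Split each input list into $O(\sqrt{bm})$ parts that fit into the strings. Test each of the $O(bm)$ pairs of parts $O(\log N)$ times, and take majority answers. The total time is
$$
O\big(bm\log N\,(N+N^{2-\eta}/m)\big)=N^{2-\eta+o(1)}.\qquad\square
$$

## References

1. Pincus, S.M. Approximate entropy as a measure of system complexity. *Proc. Natl. Acad. Sci. USA* **1991**, *88*, 2297–2301.
2. Richman, J.S.; Moorman, J.R. Physiological time-series analysis using approximate entropy and sample entropy. *Am. J. Physiol. Heart Circ. Physiol.* **2000**, *278*, H2039–H2049.
3. Theiler, J. Efficient algorithm for estimating the correlation dimension from a set of discrete points. *Phys. Rev. A* **1987**, *36*, 4456–4462.
4. Grassberger, P. An optimized box-assisted algorithm for fractal dimensions. *Phys. Lett. A* **1990**, *148*, 63–68.
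5. Manis, G.; Aktaruzzaman, M.; Sassi, R. Low computational cost for sample entropy. *Entropy* **2018**, *20*, 61.
6. Wang, Y.H.; Chen, I.Y.; Chiueh, H.; Liang, S.F. A low-cost implementation of sample entropy in wearable embedded systems: An example of online analysis for sleep EEG. *IEEE Trans. Instrum. Meas.* **2021**, *70*.
7. Jiang, Y.; Mao, D.; Xu, Y. A fast algorithm for computing sample entropy. *Adv. Adapt. Data Anal.* **2011**, *3*, 167–186.
8. Bentley, J.L. Multidimensional divide-and-conquer. *Commun. ACM* **1980**, *23*, 214–229.
9. Liu, W.; Jiang, Y.; Xu, Y. A super fast algorithm for estimating sample entropy. *Entropy* **2022**, *24*, 524.
10. Acharya, J.; Orlitsky, A.; Suresh, A.T.; Tyagi, H. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* **2017**, *63*, 38–56.
11. Batu, T.; Canonne, C.L. Generalized uniformity testing. In Proceedings of FOCS, 2017.
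12. Adar, T. Instance-optimal estimation of $L_2$-norm. *arXiv* **2026**, arXiv:2602.21937.
13. Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* **1948**, *19*, 293–325.
14. Blom, G. Some properties of incomplete U-statistics. *Biometrika* **1976**, *63*, 573–580.
15. Smolyak, S.A. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* **1963**, *148*, 1042–1045.
16. Haji-Ali, A.-L.; Nobile, F.; Tempone, R. Multi-index Monte Carlo: When sparsity meets sampling. *Numer. Math.* **2016**, *132*, 767–806.
17. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. *arXiv* **2026**, arXiv:2612.27091.
18. Goldreich, O.; Ron, D. Approximating average parameters of graphs. *Random Struct. Algorithms* **2008**, *32*, 473–493.
19. Chung, F.; Diaconis, P.; Graham, R. Universal cycles for combinatorial structures. *Discrete Math.* **1992**, *110*, 43–59.
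20. Burkhardt, S.; Kärkkäinen, J. Fast lightweight suffix array construction and checking. In Proceedings of CPM, 2003.
21. Matoušek, J. Computing dominances in $E^n$. *Inf. Process. Lett.* **1991**, *38*, 277–278.
22. Abboud, A.; Williams, R.; Yu, H. More applications of the polynomial method to algorithm design. In Proceedings of SODA, 2015.
23. Chan, T.M.; Golan, S.; Kociumaka, T.; Kopelowitz, T.; Porat, E. Approximating text-to-pattern Hamming distances. In Proceedings of STOC, 2020.
24. Le Gall, F.; Urrutia, F. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In Proceedings of SODA, 2018; arXiv:1708.05622.
25. Abboud, A.; Vassilevska Williams, V.; Weimann, O. Consequences of faster alignment of sequences. In Proceedings of ICALP, 2014.
26. David, R.; Karthik C.S.; Laekhanukit, B. On the complexity of closest pair via polar-pair of point-sets. *SIAM J. Discrete Math.* **2019**, *33*, 509–527.
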